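# Planning Regret with an Inaccurate Nonlinear Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative learning control when the simulator is nonlinear, its error depends on the actions taken, and every rollout brings new adversarial disturbances. The benchmark is the best plan, combined with the best feedback policy for each rollout, evaluated on the real system. Let $\rho$ be the loop gain of the model error, and let the cost be the $p$-th power of an error signal. We show that the optimal competitive factor, in the worst case over norms, is exactly $\left(\frac{1+\rho}{1-3\rho}\right)^p$. Attaining it takes a number of rollouts that is logarithmic in the number of actions and does not grow with the horizon. Any smaller factor can require linearly many. For algorithms that fix their plan during each rollout, the exact answer has $5$ in place of $3$. In the $\ell_p$ norm, the critical gain is the reciprocal of a decoupling constant of Wasserstein space. For Euclidean quadratic costs it lies between $1/\sqrt5$ and $1/2$.

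## 1 Introduction

Picture a quadrotor that practices one maneuver over many flights. Its simulator is nonlinear and somewhat wrong, and the wind differs on every flight. After a flight, it can compute the residual between the simulator's predictions and what happened. It can then *replay* this residual in simulation under every other plan. One flight thus scores all plans at once, which is why iterative learning control (ILC) can succeed with few flights.

Agarwal, Hazan, Majumdar and Singh [AHMS21] formalized this idea through *planning regret*. For linear dynamics and convex costs, they compete with the best plan combined with a separate best feedback policy for each rollout. Their guarantee holds the residual fixed when it scores the comparator. But if part of the residual is model error, another plan would have produced another residual. Their quadrotor experiment has nonlinear dynamics and position-dependent wind, so it lies outside their theorem on both counts.

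We determine what can be guaranteed in this situation. The real system is
$$x_{t+1}=f_t(x_t,a_t)+w_t,\qquad w_t=d_t+\Delta_t(x_t,a_t). \tag{1.1}$$
Here $f_t$ is a known nonlinear simulator, $d_t$ is an arbitrary disturbance, and $\Delta_t$ is an unknown mismatch. All three may change between rollouts. Write $J_i(u,\theta)$ for the cost that plan $u$ with feedback policy $\theta$ would have incurred on the *real* system in rollout $i$. We compare it with the learner's average cost:

$$\boxed{\;\alpha\textbf{-Planning Regret}\;=\;\mathrm{Cost}-\alpha\cdot\min_{u}\frac1N\sum_{i=1}^N\min_{\theta}J_i(u,\theta)\;}$$

We ask for the smallest $\alpha$ at which this quantity can be made small using experience logarithmic in the size of the policy classes. The answer depends on the loop gain $\rho$, the product of the gains of the mismatch and the simulator. For $p$-th power costs our results are as follows.

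| Algorithms | Norm | Optimal $\alpha$ | Finite exactly when |
|---|---|---|---|
| All | Arbitrary; tight for $\ell_1$ | $\left(\frac{1+\rho}{1-3\rho}\right)^p$ | $\rho<1/3$ |
| Plan fixed during each rollout | Arbitrary | $\left(\frac{1+\rho}{1-5\rho}\right)^p$ | $\rho<1/5$ |
| All | $\ell_p$ | Between $\left(\frac{1}{1-R_p\rho}\right)^p$ and $\left(\frac{1+\rho}{1-R_p\rho}\right)^p$ | $\rho<1/R_p$ |

The constant $R_p$ is defined by an inequality in optimal transport. We prove $R_1=3$ and $2\le R_2\le\sqrt5$.

These results have three consequences:

- A simulator can lose its value for learning well before the small-gain limit $\rho=1$.
- Learning the plan in an outer loop and the feedback in an inner loop, as in [AHMS21], is suboptimal once convexity is lost.
- Plain replay is optimal in $\ell_1$ but not in Euclidean space, where it helps to replay a worst-case perturbation of the residual.

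Our results concern the number of real rollouts. The algorithms enumerate policies and are not computationally efficient.

**Paper structure.** Section 2 gives the setting and Section 3 states the results. Section 4 proves the main upper bound through an abstract *replay game*. The appendices contain the remaining proofs.

### 1.1 Related Work

**Iterative learning control.** Abbeel, Quigley and Ng [AQN06] obtain approximate local optimality for deterministic systems. For linear systems, the effect of model error on ILC is analyzed in [VSLB22, BISL22]. For nonlinear systems, [MZM24] gives stationarity guarantees from approximate gradients. Our guarantee is global and allows new adversarial disturbances in every rollout.

**Online and robust control.** Non-stochastic control [ABH+19, AHMS21, Xu26] relies on reconstructing the trajectories of other policies. So does hindsight learning with exogenous inputs [SFC+23]. For unknown time-varying linear dynamics, linear regret can be unavoidable [MGSH21]. Gain-bounded mismatch is studied in [CGHM21, LaS24], with stability as the goal. Local regret with a learned nonlinear residual is bounded in [LPX+24].

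**Performative prediction.** Data that respond to the deployed decision are the subject of [PZMH20]. Farina and Perdomo [FP26] show that no-regret algorithms reach performatively stable mixtures. Jagadeesan, Zrnic and Mendler-Dünner [JZM22] approach the true optimum at rates governed by a zooming dimension. We instead identify the best approximation available at logarithmic cost.

**Techniques.** Lemma 4.2 follows the minimax method of exploration by optimization [LSz20, LG21]. Blocking is standard for policy regret [ADT12]. A factor $3$ with a similar origin appears in proper density estimation [BKM19]. Appendix B adapts known geometric ideas: quotients of the cube in transportation distance [KN06] (see also [ANN18]), gluing along trees [LPZ19], and approximation of compact groups in Wasserstein space [Zol19].

## 2 Problem Setting

### 2.1 Notation

Fix $p\in[1,\infty)$ and a norm $|\cdot|$ on the state space. For a sequence on a time interval $I$, let $\|v\|_I=(\sum_{t\in I}|v_t|^p)^{1/p}$. We write $[K]=\{1,\dots,K\}$ and $\mathbf 1_b$ for a standard basis vector. We write $\mathsf W_p(\kappa,\mu)$ for the $p$-Wasserstein distance between two laws.

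### 2.2 Basic Definitions

There are $N$ rollouts of horizon $T$, each starting from a fixed state. Rollout $i$ follows (1.1) with data $f^i_t,d^i_t,\Delta^i_t$. An **error function** $e^i_t(x,a)\in[0,1]$ specifies the task. The cost of a rollout is $\frac1T\sum_t e^i_t(x_t,a_t)^p$.

An adversary fixes all data in advance. The learner may randomize. It is given $f^i$ and $e^i$ and observes the states. It therefore observes $w_t$, but not $d_t$ or $\Delta_t$.

**Assumption 2.1 (mismatch).** Always $|\Delta^i_t(x,a)|\le\varepsilon\, e^i_t(x,a)$, and $|d^i_t|,|w_t|\le W$.

For example, let $e_t$ be the distance from $(x,a)$ to a reference point $r_t$. Suppose the real dynamics are $g_t$, and $g_t-f_t$ is $\varepsilon$-Lipschitz. Absorbing $(g_t-f_t)(r_t)$ into $d_t$ gives the required bound on $\Delta_t$. The model error itself may therefore be large.

### 2.3 Policy Classes

Let $\mathcal U$ be a finite set of **plans** $u=u_{1:T}$, and let $\Theta$ be a finite set of **feedback policies**, with $|\mathcal U||\Theta|\ge2$. The policy $(u,\theta)$ plays $a_t=\theta_t(u_t,x_t,w_{1:t-1})$.

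An *initial condition* is a state and disturbance history reachable by switching among these policies under disturbances bounded by $W$.

**Assumption 2.2 (stable simulator).** Run any one policy twice on the simulator over an interval $I$, with exogenous disturbances $w,w'$ bounded by $W$. The resulting errors $e,e'$ satisfy the following.

- **Gain.** If the initial conditions agree, then $\|e-e'\|_I\le\gamma\|w-w'\|_I$.
- **Forgetting.** If $w=w'$ on $I$, then $\sum_{t\in I}|e_t-e'_t|\le H$.

This extends the setting of [AHMS21] to nonlinear contractions. Suppose $f_t$ is $(1-\delta)$-Lipschitz in $x$ and $L_a$-Lipschitz in $a$, and $e_t$ is $1$-Lipschitz in each argument. Take disturbance-action policies $a_t=u_t+\sum_jM_jw_{t-j}$ with finite memory and $\sum_j\|M_j\|\le L_M$. Young's inequality gives $\gamma\le L_M+(1+L_aL_M)/\delta$. If the states are bounded, $H$ is independent of $T$.

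The **loop gain** is $\rho=\varepsilon\gamma$, and we take $0<\rho<1$.

### 2.4 Planning Regret on the Real System

Let $\mathrm{Cost}$ be the learner's cost averaged over rollouts, and let
$$\mathrm{OPT}=\min_{u\in\mathcal U}\frac1N\sum_{i=1}^N\min_{\theta\in\Theta}J_i(u,\theta).$$
An algorithm is **$(\alpha,\eta)$-competitive** if $\mathbb E\,\mathrm{Cost}\le\alpha\,\mathrm{OPT}+\eta$ for every real system satisfying Assumption 2.1.

Let $\mathrm{OPT}_0$ be the same benchmark with $\Delta=0$. If a policy has real errors $e$ and residuals $w$, its errors without mismatch have norm at most $\|e\|+\gamma\|w-d\|\le(1+\rho)\|e\|$. Hence
$$\mathrm{OPT}_0\le(1+\rho)^p\,\mathrm{OPT}. \tag{2.1}$$

**Definition 2.3 (decoupling constant).** $R_p$ is the smallest $R$ such that
$$\mathbb E_{a\sim q}\,\mathsf W_p^p(\kappa_a,\mu_a)\le R^p\,\mathbb E_{a,b\sim q}\,\mathsf W_p^p(\kappa_a,\mu_b)$$
for every law $q$ on a finite set and all finitely supported laws $\kappa_a,\mu_a$ on a finite-dimensional $\ell_p$ space. On the right, $a$ and $b$ are independent.

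## 3 Main Algorithm and Results

The algorithm treats the entire comparator, one plan and $N$ feedback policies, as a single expert. It redraws the expert, including its plan, during each rollout.

> **Algorithm 1: Blockwise Replay**
>
> **Parameters:** block length $B$, learning rate $\beta$.
>
> Let $q$ be uniform on the experts $(u,\theta_1,\dots,\theta_N)\in\mathcal U\times\Theta^N$. For each rollout $i$ and each successive block of at most $B$ steps:
>
> 1. Draw an expert from $q$ and run its policy $(u,\theta_i)$ during the block.
> 2. Record the residuals $w$ of the block.
> 3. Give every expert $a$ a score $g(a)$. The *replay score* is its total cost on the simulator over this block, from the same initial condition and under $w$.
> 4. Update $q(a)\propto q(a)\exp(-\beta g(a))$.

**Theorem 3.1.** *Let $R=3$ for an arbitrary norm, or $R=R_p$ for the $\ell_p$ norm. Suppose Assumptions 2.1 and 2.2 hold and $R\rho<1$. Run Algorithm 1 with replay scores in the first case, and with the scores of Lemma 4.2 in the second. For suitable parameters,*
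$$\mathbb E\,\mathrm{Cost}\le\frac{\mathrm{OPT}_0}{(1-R\rho)^p}+C\zeta^{1/3}\le\Big(\frac{1+\rho}{1-R\rho}\Big)^p\mathrm{OPT}+C\zeta^{1/3},\qquad \zeta=\frac{\ln|\mathcal U|}{NT}+\frac{\ln|\Theta|}{T}.$$
*The constant $C$ depends only on $p,\rho,H$ and, in the second case, $\gamma W$.*

If $\mathcal U$ consists of all sequences over $K$ actions, the first term of $\zeta$ is $\ln K/N$. The number of rollouts needed is then independent of the horizon and the state dimension. With replay scores, the algorithm does not need to know $\rho$.

In the next two theorems, a fraction with a nonpositive denominator is read as $+\infty$.

**Theorem 3.2.** *Consider either of the following cases.*

*(a) The norm is $\ell_1$, $p$ is arbitrary, and $\alpha<\left(\frac{1+\rho}{1-3\rho}\right)^p$.*

*(b) The norm is $\ell_p$, and $\alpha<\left(\frac1{1-R_p\rho}\right)^p$.*

*There are $\eta,c,W,T_0>0$ with the following property. For every $K\ge2$, there is a time-invariant simulator with $K$ actions, dimension $O(\log K)$ and $\gamma=H=1$ on which no algorithm is $(\alpha,\eta)$-competitive when $T\ge T_0$ and $NT\le cK$. This holds even against constant plans without feedback. In case (b), it also holds with $\mathrm{OPT}_0$ in place of $\mathrm{OPT}$.*

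At a fixed horizon, the number of rollouts thus jumps from $O(\log K)$ to $\Omega(K)$, which is exponential in the dimension. Against $\mathrm{OPT}_0$, the factor $(1-R_p\rho)^{-p}$ is exact for every $p$.

Call an algorithm **two-loop** if it chooses a plan from $\mathcal U$ before each rollout and then only switches among feedback policies during that rollout.

**Theorem 3.3.** *Let $|\mathcal U|,|\Theta|\ge2$. If $5\rho<1$, then for every norm some two-loop algorithm satisfies*
$$\mathbb E\,\mathrm{Cost}\le\Big(\frac{1+\rho}{1-5\rho}\Big)^p\mathrm{OPT}+C\Big(\frac{\ln|\mathcal U|}{N}+\frac{\ln|\Theta|}{T}\Big)^{1/(3p)},$$
*where $C$ depends only on $p,\rho,H$.*

*Conversely, let $\alpha<\left(\frac{1+\rho}{1-5\rho}\right)^p$. There are $\eta,c,W,T_0>0$ such that, for every $K\ge2$, some simulator with $|\mathcal U|=|\Theta|=K$ and $\gamma=H=1$, on a normed space of dimension $K^2+2$, admits no $(\alpha,\eta)$-competitive two-loop algorithm when $T\ge T_0$ and $NT\le cK$.*

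**Theorem 3.4.** *For every $p$, $3^{1/p}\le R_p\le3$. In particular, $R_1=3$. Moreover, $2\le R_2\le\sqrt5$.*

## 4 Algorithm and Analysis

### 4.1 The Replay Game

**Setting.** There are $K\ge2$ experts and $n$ rounds. In each round the adversary, knowing the earlier rounds, chooses:

- a compact subset $\mathcal W$ of a normed space, and $1$-Lipschitz functions $\ell_b:\mathcal W\to[0,D]$, one for each expert;
- an *anchor* $d\in\mathcal W$, and *responses* $w_b\in\mathcal W$ satisfying
$$\|w_b-d\|\le\rho\,\ell_b(w_b). \tag{4.1}$$

The player draws $b\sim q$ and pays $\ell_b(w_b)^p$. It sees $\mathcal W$, all the functions $\ell_a$, and the single response $w_b$.

For a nonnegative quantity $X$ defined in every round, let $[X]=(\mathbb E\sum_{k=1}^nX_k^p)^{1/p}$. Put $L=[\ell_b(w_b)]$. For a fixed expert $a$, put $L_a=[\ell_a(d)]$.

We use the standard guarantee for exponential weights [CL06, Theorem 2.2]. If the scores in each round lie in an interval of length $G$, a suitable learning rate ensures, on every realization,
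$$\sum_{k=1}^n\big(\langle q_k,g_k\rangle-g_k(a)\big)\le G\sqrt{n\ln K}\qquad\text{for all }a. \tag{4.2}$$

**Theorem 4.1.** *For every expert $a$, the following hold.*

*(i) If $3\rho<1$, the replay scores $g(a')=\ell_{a'}(w_b)^p$ give*
$$L^p\le(1-3\rho)^{-p}\big(L_a^p+D^p\sqrt{n\ln K}\big).$$

*(ii) Suppose the norm is $\ell_p$, $\operatorname{diam}\mathcal W\le D$ and $R_p\rho<1$. Then the scores of Lemma 4.2 give*
$$L^p\le(1-R_p\rho)^{-p}L_a^p+C_{p,\rho}D^p\sqrt{n\ln K}.$$

*Proof of (i).* In each round, let $b'$ be a second independent draw from $q$. The anchor is chosen before either draw, so $[\ell_b(d)]=[\ell_{b'}(d)]$. By (4.1) and Minkowski's inequality,
$$L\le[\ell_b(d)]+\rho L=[\ell_{b'}(d)]+\rho L\le[\ell_{b'}(w_b)]+2\rho L.$$
Let $E=D^p\sqrt{n\ln K}$. Taking expectations in (4.2) gives
$$((1-2\rho)L)^p\le[\ell_{b'}(w_b)]^p\le[\ell_a(w_b)]^p+E\le(L_a+\rho L)^p+E.$$
Set $X=(1-3\rho)L$. If $X\le L_a$, we are done. Otherwise, convexity gives
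$$X^p-L_a^p\le(X+\rho L)^p-(L_a+\rho L)^p\le E.\qquad\square$$

This proof moves between an anchor and a response three times. The next lemma, proved in Appendix A, replaces that count by $R_p$.

**Lemma 4.2.** *In the setting of (ii), let $R=R_p$ and $\lambda\in(0,1)$. Put*
$$A_0=\lambda^{1-p},\qquad A_1=(1-\lambda)^{1-p},\qquad G=(A_0+3A_1R^p)D^p.$$
*Given $q$, the functions $\ell_a$ and $\xi>0$, there are scores $g(a;b,w)$ with the following properties. For fixed $(b,w)$, they have mean zero under $a\sim q$ and lie in an interval of length $G$. For all $a$, all $d\in\mathcal W$ and all families $(w_b)$ in $\mathcal W$,*
$$\mathbb E_{b\sim q}\big[\ell_b(w_b)^p+g(a;b,w_b)\big]\le A_0\,\ell_a(d)^p+A_1R^p\,\mathbb E_{b\sim q}\|w_b-d\|^p+\xi. \tag{4.3}$$

*Proof of Theorem 4.1(ii).* Take $\lambda=1-R\rho$ and $\xi=D^p/n$, so that $A_1R^p\rho^p=R\rho$. The scores are centered, so (4.2) gives $\sum_kg_k(a)\ge-G\sqrt{n\ln K}$. Sum (4.3) over the rounds and apply (4.1):
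$$L^p\le\lambda^{1-p}L_a^p+R\rho\,L^p+G\sqrt{n\ln K}+D^p.$$
Subtract $R\rho L^p$ and divide by $\lambda$. $\square$

### 4.2 Proof of Theorem 3.1

Costs are at most one, so we may assume $\zeta\le1$. Set $B=\min\{T,\lceil\zeta^{-1/3}\rceil\}$. Each block is one round of the replay game. There are $n\le2NT/B$ rounds, and the number of experts satisfies $\ln K=NT\zeta$.

For a block $I$, let $\mathcal W$ be the set of sequences on $I$ bounded by $W$, with norm $\gamma\|\cdot\|_I$. Let $\ell_b(w)$ be $\|e\|_I$ when the policy of expert $b$ runs on the simulator under $w$, from the learner's current initial condition. By Assumption 2.2, $\ell_b$ is $1$-Lipschitz.

The anchor is $d^i$ restricted to $I$. The response $w_b$ is the residual that the real system would produce if $b$ were drawn. Both are determined before the draw. The real cost of the block under $b$ is exactly $\ell_b(w_b)^p$, and Assumption 2.1 gives (4.1).

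We may take $D^p=B$ in case (i), and $D^p=B\max\{1,2\gamma W\}^p$ in case (ii). After division by $NT$, the additive term of Theorem 4.1 is $O(\sqrt{B\zeta})=O(\zeta^{1/3})$.

Let $a$ attain $\mathrm{OPT}_0$. In each block, $\ell_a(d)^p$ and the mismatch-free cost of $a$ are computed from different initial conditions but the same disturbances. By forgetting, they differ by at most $pH$. Hence
$$\frac{L_a^p}{NT}\le\mathrm{OPT}_0+\frac{2pH}{B}.$$
If $B=T$, the initial conditions agree and the last term is absent. Otherwise it is at most $2pH\zeta^{1/3}$. This proves the first inequality, and (2.1) gives the second. $\square$

### 4.3 Euclidean Quadratic Costs

Plain replay does not reach the Euclidean threshold. To see this, take experts $0,\dots,K$ and the unit ball of $\ell_2^K$. Let
$$d=w_0=0,\quad \ell_0(w)=|w|,\qquad w_b=\rho\mathbf 1_b,\quad\ell_b(w)=(1-|w-w_b|)_+\quad(b\ge1).$$
Expert $0$ has cost zero, and every other expert has cost one.

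Let $Z$ be the cumulative replay score of expert $0$ minus the average cumulative score of the others. Playing $b\ge1$ increases $Z$ by at least $\rho^2-(1-\sqrt2\rho)_+^2-1/K$. This is bounded away from zero when $\rho>\sqrt2-1$ and $K$ is large. Playing $0$ decreases $Z$ by at most one. While $Z\ge0$, Jensen's inequality shows that expert $0$ has probability at most $1/K$. So, with probability tending to one as $K$ grows, $Z$ never becomes negative and the good expert is never learned.

Since $\sqrt2-1<1/\sqrt5$, better scores exist, and they can be made explicit. Given the observed $w$, define
$$M_a(v)=\min_{y\in\mathcal W}\big\{A_0\ell_a(y)^2+2A_1|y-v|^2\big\},\qquad \tilde w=\arg\max_v\big\{\mathbb E_{a\sim q}M_a(v)-6A_1|v-w|^2\big\}.$$
The second step is a penalized worst-case perturbation, as in adversarial training [SND18].

**Proposition 4.3.** *For $p=2$ and the Euclidean norm, the scores $g(a;b,w)=M_a(\tilde w)-\mathbb E_{a'\sim q}M_{a'}(\tilde w)$ satisfy Lemma 4.2 with $R=\sqrt5$ and $\xi=0$. They therefore give Theorem 3.1 with $R=\sqrt5$.*

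## 5 Conclusion

We have determined how much action-dependent model error a nonlinear simulator can have before it stops saving rollouts under adversarial disturbances. In the worst case over norms, we have also found the exact price of smaller errors, both for general algorithms and for two-loop algorithms.

Several questions remain. We have not determined $R_2$. For the $\ell_p$ norm with $p>1$, our bounds against the real benchmark differ by a factor $(1+\rho)^p$. Our additive term has exponent $1/3$, whereas [AHMS21] obtain $1/2$ in the convex setting with exogenous residuals, and we do not know whether this loss is necessary. Finally, an implementation of Algorithm 1 through a trajectory optimization oracle would be of practical interest.

## Appendix A: Construction of the Scores

### A.1 Proof of Lemma 4.2

All terms of (4.3) other than $g$ are uniformly continuous. By rounding to a fine net, it suffices to treat finite $\mathcal W$ with $\xi=0$.

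Consider scores of the form
$$g(a;b,w)=G\big(\mathbb E_{a'\sim q}h(a',b,w)-h(a,b,w)\big),\qquad 0\le h\le1.$$
They are centered and have the required range. Inequality (4.3) is affine in $h$. By the minimax theorem, it suffices to fix a prior on the tuples $(a,d,(w_b))$ and find an $h$ for which (4.3) holds on average.

Under this prior, let $q'$ be the law of $a$ and $\mu_b$ the law of $w_b$. Let $\kappa_a$ and $\mu_{b|a}$ be the laws of $d$ and $w_b$ given $a$, chosen arbitrarily when $q'(a)=0$. Define
$$P_1(a,b,w)=q'(a)q(b)\mu_{b|a}(w),\qquad P_0(a,b,w)=q(a)q(b)\mu_b(w).$$
Let $\tau=\mathrm{TV}(P_0,P_1)$, and let $h$ be the indicator of $\{P_1>P_0\}$. The two laws have the same marginal on $(b,w)$, so
$$\mathbb E_{P_1}g=G(\mathbb E_{P_0}h-\mathbb E_{P_1}h)=-G\tau. \tag{A.1}$$
Taking marginals, and then applying the triangle inequality, gives
$$\mathrm{TV}(q,q')\le\tau,\qquad \mathbb E_{a\sim q',\,b\sim q}\mathrm{TV}(\mu_b,\mu_{b|a})\le2\tau. \tag{A.2}$$

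Convexity gives $(x+y)^p\le A_0x^p+A_1y^p$ for $x,y\ge0$. Couple $\kappa_b$ and $\mu_b$ optimally and use that $\ell_b$ is $1$-Lipschitz. Then
$$\mathbb E\,\ell_b(w_b)^p\le A_0\,\mathbb E_{b\sim q}\!\int\ell_b^p\,d\kappa_b+A_1\,\mathbb E_{b\sim q}\mathsf W_p^p(\kappa_b,\mu_b).$$
By (A.2), the first expectation on the right is at most $\mathbb E\,\ell_a(d)^p+D^p\tau$.

For the second, note that changing one marginal by $t$ in total variation changes $\mathsf W_p^p$ by at most $D^pt$. This follows by gluing a maximal coupling. Definition 2.3 and (A.2) now give
$$\begin{aligned}\mathbb E_{b\sim q}\mathsf W_p^p(\kappa_b,\mu_b)&\le R^p\,\mathbb E_{a,b\sim q}\mathsf W_p^p(\kappa_a,\mu_b)\\&\le R^p\big(\mathbb E_{a\sim q',\,b\sim q}\mathsf W_p^p(\kappa_a,\mu_{b|a})+3D^p\tau\big)\\&\le R^p\big(\mathbb E\|w_b-d\|^p+3D^p\tau\big).\end{aligned}$$
The terms containing $\tau$ total $G\tau$, and (A.1) cancels them. $\square$

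### A.2 Proof of Proposition 4.3

The scores are centered, and $|M_a-M_{a'}|\le A_0D^2\le G$.

The function $M_a(v)-2A_1|v|^2$ is a minimum of affine functions, so $\tilde w$ maximizes a strongly concave function. By Danskin's theorem, there are random minimizers $y_b$ in the definition of $M_b(\tilde w)$ such that $\tilde w-\mathbb E y_b=3(\tilde w-w)$, where $b\sim q$. Equivalently,
$$\tilde w=w-\tfrac12\,\mathbb E(y_b-w).$$

Translate so that $d=0$, and put $F=\mathbb E|w_b|^2$. Draw $b,c\sim q$ independently, and apply the construction to $w=w_c$. Write $\nu=y_b-w_c$ and $\bar\nu=\mathbb E[\nu\mid c]$. We have
$$\begin{aligned}\ell_b(w_b)^2&\le A_0\ell_b(y_b)^2+A_1|w_b-y_b|^2,\\ M_a(\tilde w)&\le A_0\ell_a(0)^2+2A_1|\tilde w|^2,\\ M_b(\tilde w)&=A_0\ell_b(y_b)^2+2A_1|y_b-\tilde w|^2.\end{aligned}$$
Hence the left side of (4.3) is at most $A_0\ell_a(0)^2+A_1S$, where
$$S=\mathbb E\Big[|w_b-w_c-\nu|^2+2|w_c-\bar\nu/2|^2-2|\nu+\bar\nu/2|^2\Big].$$
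Expand, using $\mathbb E\langle w_c,\nu\rangle=\mathbb E\langle w_c,\bar\nu\rangle$ and $\mathbb E\langle\nu,\bar\nu\rangle=\mathbb E|\bar\nu|^2$:
$$S=5F-\mathbb E|w_b+\nu|^2-2|\mathbb Ew_b|^2-2\,\mathbb E|\bar\nu|^2\le5F.\qquad\square$$

## Appendix B: Proof of Theorem 3.4

**Upper bounds.** Fix an optimal coupling for each pair $(\kappa_a,\mu_b)$, and let $F=\mathbb E_{a,b}\mathsf W_p^p(\kappa_a,\mu_b)$. Draw $a,b,c\sim q$ independently. Given these indices, glue the couplings into a Markov chain
$$X_0\sim\mu_a,\qquad X_1\sim\kappa_b,\qquad X_2\sim\mu_c,\qquad X_3\sim\kappa_a.$$
Each step $s_j=X_j-X_{j-1}$ has $\mathbb E|s_j|^p=F$, and $(X_0,X_3)$ couples $\mu_a$ with $\kappa_a$. Minkowski's inequality gives $R_p\le3$.

Now let $p=2$. The pair $(a,c)$ is independent of $(b,X_1)$. Given $(b,X_1)$, the points $X_0$ and $X_2$ are therefore independent and identically distributed. Thus
$$\mathbb E\langle s_1,s_2\rangle=-\mathbb E\big|\mathbb E[s_2\mid b,X_1]\big|^2\le0.$$
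Conditioning on $(c,X_2)$ gives $\mathbb E\langle s_2,s_3\rangle\le0$ in the same way. Finally, $\mathbb E\langle s_1,s_3\rangle\le F$. Hence $\mathbb E|s_1+s_2+s_3|^2\le5F$.

**The bound $R_p\ge3^{1/p}$.** Take the bipartite graph on two copies of $[k]$, with $k\ge3$, that joins left $a$ to right $b$ whenever $a\ne b$. Left $a$ and right $a$ are at distance three.

Identify edge sets with zero-one vectors, and fix a vertex $v_0$. For each vertex $v$, let $\sigma_v$ be uniform on the edge sets whose set of odd-degree vertices is $\{v\}\triangle\{v_0\}$.

Flipping the edges of a shortest path from $v$ to $v'$ maps $\sigma_v$ to $\sigma_{v'}$. Conversely, the symmetric difference of any two edge sets in their supports contains a path from $v$ to $v'$. So $\mathsf W_p^p(\sigma_v,\sigma_{v'})$ equals the graph distance.

Use the left vertices for $\kappa_a$, the right vertices for $\mu_a$, and uniform $q$. This gives $R_p^p\ge3/(1+2/k)$. Let $k\to\infty$.

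**The bound $R_2\ge2$.** By approximation, Definition 2.3 also applies to compactly supported laws. Give $SO(k)$ the Frobenius norm. For a unit vector $v$, let $\sigma_v$ be the law of
$$(h_0^{-1}h_1,\dots,h_{m-1}^{-1}h_m).$$
Here $h_0=I$, the matrices $h_1,\dots,h_{m-1}$ are Haar distributed, and $h_m$ is uniform subject to $h_m\mathbf 1_1=v$. All are independent.

Suppose $v$ and $v'$ have angle $\vartheta$. Let $Q$ be a planar rotation through $\vartheta/m$ with $Q^mv=v'$. Replacing $h_j$ by $Q^jh_j$ produces $\sigma_{v'}$. It moves each of the $m$ entries by $\|Q-I\|_F\le\sqrt2\,\vartheta/m$. Therefore
$$\mathsf W_2^2(\sigma_v,\sigma_{v'})\le2\vartheta^2/m.$$

Next take $(g_j)$ and $(g'_j)$ in the supports of $\sigma_v$ and $\sigma_{-v}$. The unit vectors $v_j=g'_1\cdots g'_jg_{j+1}\cdots g_m\mathbf 1_1$ run from $v$ to $-v$, and
$$|v_j-v_{j-1}|\le\|g_j-g'_j\|_{\rm op}\le\|g_j-g'_j\|_F/\sqrt2.$$
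The last step holds because the eigenvalues of a rotation other than $1$ come in conjugate pairs.

Suppose $\sum_j\|g_j-g_j'\|_F^2\le2\pi^2/m$. Then each chord $v_j-v_{j-1}$ has length at most $\pi/\sqrt m$, so the chord lengths sum to at least $(1-o(1))\pi$ as $m\to\infty$. By Cauchy–Schwarz, $\sum_j\|g_j-g'_j\|_F^2\ge(2-o(1))\pi^2/m$. This bound therefore holds for all pairs of support points, and
$$\mathsf W_2^2(\sigma_v,\sigma_{-v})\ge(2-o(1))\pi^2/m.$$

Take $\kappa_a=\sigma_{\mathbf 1_a}$, $\mu_a=\sigma_{-\mathbf 1_a}$ and uniform $q$. The angle is $\pi$ for equal indices and $\pi/2$ otherwise. Letting $m\to\infty$ gives $R_2^2\ge4/(1+3/k)$. Let $k\to\infty$. $\square$

## Appendix C: Proof of Theorem 3.2

### C.1 A Family of Control Problems

Number the actions $1,2,\dots$. Fix closed sets $Y_b$, a number $s\in[0,1]$, and $\chi\in\{0,\rho\}$. Put $s'=s/(1+\chi)$.

The state is $x=(v,y,\omega)$, where $v$ and $\omega$ are scalars. When $\chi=\rho$, its norm is $|v|+|y|+|\omega|$. When $\chi=0$, its norm is $\ell_p$. Let $x_1=0$ and
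$$f(x,b)=(b,0,0),\qquad e(x)=\min\Big\{1,\;s'+\operatorname{dist}\Big(x,\bigcup_b\{b\}\times Y_b\times\{\chi s'\}\Big)\Big\}.$$
Open-loop policies satisfy Assumption 2.2 with $\gamma=H=1$. Also, $e(x_1)=1$ and
$$e(b,y,0)=\min\{1,s+\operatorname{dist}(y,Y_b)\}.$$

A *scenario* for one time step consists of a point $d$, a *good* action $a$, and a set of *decoy* actions $b$ with points $y_b$. It is *valid* if, for every decoy $b$,
$$d\in Y_a,\qquad|y_b-d|\le\rho,\qquad\operatorname{dist}(y_b,Y_b)\ge1-s. \tag{C.1}$$
The external disturbance at that step is $(0,d,0)$. In a valid scenario, set
$$\Delta(x,b)=e(x)\,(0,y_b-d,0)\ \text{ for decoys},\qquad\Delta(x,a)=e(x)\,(0,0,\chi).$$
In all other cases set $\Delta=0$. Then $|\Delta|\le\rho\,e$.

Suppose all scenarios are valid. A learner that plays only decoys has error one at every step, and it observes $y_b$ when it plays $b$. Always playing the good action gives $e_{t+1}-s'=\chi(e_t-s')$. Its cost is therefore at most $s'^p+p/((1-\rho)T)$. When $\chi=0$, its cost is the same without mismatch.

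We will draw scenarios so that the good actions are those of a comparator, and so that:

1. all scenarios are valid with probability at least $1-NT/K$;
2. with probability at least $1-2NT/K$, they are all valid and the learner plays only decoys.

These properties imply
$$\mathbb E[\mathrm{Cost}-\alpha\,\mathrm{OPT}]\ge1-\alpha s'^p-\frac{\alpha p}{(1-\rho)T}-(2+\alpha)\frac{NT}{K}. \tag{C.2}$$
If $\alpha s'^p<1$, the right side exceeds a constant $\eta>0$ whenever $T$ is large and $NT/K$ is small. Some fixed choice of scenarios then violates $(\alpha,\eta)$-competitiveness.

### C.2 Scenarios from Optimal Transport

**Lemma C.1.** *Let $r\ge1$, $0<R'<R_r$ and $s=(1-R'\rho)_+$. For every $K\ge2$, there are laws $\mu^b$ and finite sets $Y_b$, $b\in[K]$, in an $\ell_r$ space of dimension $O(\log K)$ with the following property. For each $a$, there is a random scenario with good action $a$ and all other actions as decoys, such that $y_b\sim\mu^b$ and (C.1) holds with probability at least $1-1/K$. All points are bounded independently of $K$.*

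*Proof.* By Definition 2.3 and rescaling, there are $q$, $(\kappa_j,\mu_j)$ and $\delta>0$ with
$$F:=\mathbb E_{j,j'}\mathsf W_r^r(\kappa_j,\mu_{j'})\le\rho^r-\delta,\qquad F':=\mathbb E_j\mathsf W_r^r(\kappa_j,\mu_j)\ge(R'\rho)^r+2\delta.$$
Linear programming duality gives functions $\phi_j$ and $\psi_j$ on the supports of $\mu_j$ and $\kappa_j$ such that
$$\phi_j(y)+\psi_j(d)\le|y-d|^r,\qquad\int\phi_j\,d\mu_j+\int\psi_j\,d\kappa_j=\mathsf W_r^r(\kappa_j,\mu_j).$$
Let $\bar\phi$ and $\bar\psi$ be the $q$-averages of the two integrals. Then $\bar\phi+\bar\psi=F'$.

Take $m$ copies of the space, with norm $(\frac1m\sum_l|y_l|^r)^{1/r}$. Draw independent labels $j(b,l)\sim q$ for $b\in[K]$ and $l\in[m]$. Define $\mu^b=\bigotimes_l\mu_{j(b,l)}$ and
$$Y_b=\Big\{d\in\prod_l\operatorname{supp}\kappa_{j(b,l)}:\ \frac1m\sum_l\psi_{j(b,l)}(d_l)\ge\bar\psi-\delta\Big\}.$$
Given $a$, draw $d_l\sim\kappa_{j(a,l)}$ independently. For each $b\ne a$, draw $y_{b,l}$ given $d_l$ from an optimal coupling of $\kappa_{j(a,l)}$ and $\mu_{j(b,l)}$, independently over $l$. Then $y_b\sim\mu^b$, whatever $a$ is.

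For fixed $a\ne b$, consider
$$\frac1m\sum_l\psi_{j(a,l)}(d_l),\qquad\frac1m\sum_l\phi_{j(b,l)}(y_{b,l}),\qquad\frac1m\sum_l|y_{b,l}-d_l|^r.$$
Over the labels and draws together, these are averages of bounded i.i.d. variables with means $\bar\psi$, $\bar\phi$ and $F$. By Hoeffding's inequality, for some $m=O(\log K)$ the probabilities of a deviation above $\delta$ sum to at most $1/K$ over all pairs $a\ne b$. Fix labels for which the sum of the conditional probabilities is also at most $1/K$.

If there is no such deviation, then $d\in Y_a$ and $|y_b-d|\le\rho$. Moreover, for every $d'\in Y_b$, the dual inequality gives
$$|y_b-d'|^r\ge\bar\phi+\bar\psi-2\delta\ge(R'\rho)^r.$$
This proves (C.1). $\square$

### C.3 Completing the Proof

Choose $a$ uniformly from $[K]$. At every step, use an independent scenario from Lemma C.1 with good action $a$. Property 1 follows from a union bound.

Consider an ideal interaction in which playing $b$ always returns a fresh sample from $\mu^b$. This interaction is independent of $a$. The learner therefore plays $a$ within $NT$ steps with probability at most $NT/K$. The real interaction can be coupled to agree with the ideal one until $a$ is played or a scenario is invalid. This proves Property 2.

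For case (a), take $r=1$ and $\chi=\rho$, and recall that $R_1=3$. For case (b), take $r=p$ and $\chi=0$. In both cases, $\alpha s'^p<1$ when $R'$ is close enough to $R_r$. Now apply (C.2). $\square$

## Appendix D: Proof of Theorem 3.3

**Upper bound.** Let $V_i(u,w)^p$ be the cost of plan $u$ on simulator $i$ under exogenous disturbances $w$, minimized over $\theta\in\Theta$. Then $V_i(u,\cdot)$ is $\gamma$-Lipschitz in the norm $T^{-1/p}\|\cdot\|_{[T]}$.

Draw $u_i$ from exponential weights on $\mathcal U$. During rollout $i$, run a fresh copy of Algorithm 1 with replay scores, $N=1$, and the single plan $u_i$. After observing the residuals $w^i$, give each plan $u$ the score $V_i(u,w^i)^p$.

Write $[X]=(\frac1N\mathbb E\sum_iX_i^p)^{1/p}$ and $L=(\mathbb E\,\mathrm{Cost})^{1/p}$. Applying Theorem 3.1 to each rollout gives
$$(1-3\rho)L\le[V_i(u_i,d^i)]+C(\ln|\Theta|/T)^{1/(3p)}.$$
Let $u'_i$ be an independent second draw from the same weights, and let $u^\star$ attain $\mathrm{OPT}_0$. Put $\xi=(\ln|\mathcal U|/N)^{1/(2p)}$. By Assumption 2.1 and (4.2),
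$$\begin{aligned}[V_i(u_i,d^i)]=[V_i(u'_i,d^i)]&\le[V_i(u'_i,w^i)]+\rho L\\&\le[V_i(u^\star,w^i)]+\rho L+\xi\\&\le\mathrm{OPT}_0^{1/p}+2\rho L+\xi.\end{aligned}$$
Hence
$$(1-5\rho)L\le\mathrm{OPT}_0^{1/p}+\xi+C(\ln|\Theta|/T)^{1/(3p)}.$$
The claim follows from (2.1) and $L\le1$.

**Lower bound.** Actions are pairs $(u,\theta)\in[K]^2$. A plan holds the first component constant, and a feedback policy holds the second constant.

For $z\in[K]^K$, let $z_{-u}$ denote $z$ with coordinate $u$ deleted. Form a bipartite graph with *anchors* $(a,z)$ and *observations* $(u,\theta,z_{-u})$. Join $(a,z)$ to $(u,\theta,z_{-u})$ when $u\ne a$ and $\theta\ne z_u$. Let $S_{u,\theta}$ be the set of anchors $(u,z)$ with $z_u=\theta$.

We claim that every observation $(u,\theta,\cdot)$ is at distance at least five from $S_{u,\theta}$. A neighbor of an anchor in $S_{u,\theta}$ deletes a coordinate other than $u$. So every anchor within distance two of $S_{u,\theta}$ still has $z_u=\theta$. No such anchor is adjacent to $(u,\theta,\cdot)$. Since the graph is bipartite, the claim follows.

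Embed each vertex $v$ in $\ell_\infty^{K^2}$ with coordinates $\rho\min\{5,\operatorname{dist}(v,S_{u,\theta})\}$. Adjacent vertices are then within distance $\rho$. Use the construction of Section C.1 with
$$Y_{u,\theta}=\{y:y_{u,\theta}=0\},\qquad s=(1-5\rho)_+,\qquad\chi=\rho.$$

Draw $a\in[K]$ uniformly once, and draw a fresh uniform $z$ for each rollout. Throughout that rollout, let $d$ be the image of $(a,z)$, and let the good action be $(a,z_a)$. The decoys are the pairs $(u,\theta)$ with $u\ne a$ and $\theta\ne z_u$. The point of such a decoy is the image of $(u,\theta,z_{-u})$. Every scenario is valid. The good actions are those of plan $a$ with one feedback policy per rollout.

Consider the ideal interaction in which every action $(u,\theta)$ returns the image of $(u,\theta,z_{-u})$. It is independent of $a$, so the learner ever selects plan $a$ with probability at most $N/K$. A two-loop learner keeps $u$ fixed during a rollout, so its observations are independent of $z_u$. It plays $\theta=z_u$ in that rollout with probability at most $T/K$.

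The real and ideal interactions agree until one of these events occurs. Their total probability is at most $2NT/K$. Both properties of Section C.1 hold, and (C.2) completes the proof. $\square$
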